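# On the Price of the Causal Mask: Separating Next-Scale from Next-Token Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive model can emit $N$ tokens one at a time or, as in next-scale prediction, in $O(\log N)$ parallel rounds. Fewer rounds reduce latency. We ask whether they also reduce the total work of attention, and show that they can change its exponent.

Let the queries and keys have covering dimension $D$, let $\beta$ be the inverse temperature, and put $H=\beta^D\le N^2$. For generation in $R$ rounds with error $1/\mathrm{poly}(N)$, we prove the following, up to $N^{o(1)}$ factors.

- **Lower bounds.** Under the Max-3SAT hypothesis, every algorithm needs time $\min\{H\sqrt R,(NH)^{2/3}\}$. Unconditionally, every subtraction-free linear circuit needs size $N+\min\{HR,N\sqrt H\}$.
- **Upper bound.** A deterministic online algorithm, which is such a circuit in the values, runs in time $N+\min\{HR,N\sqrt H\}$.

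At $H=N$, unmasked and next-scale attention take time $N^{1+o(1)}$. On the same class of inputs, next-token attention conditionally needs time $N^{4/3-o(1)}$, and its subtraction-free exponent is exactly $3/2$.

## 1 Introduction

Autoregressive transformers generate text, images and video, and they differ widely in how many tokens they produce per step. Next-token prediction uses $N$ steps for $N$ tokens. Next-scale prediction [TJY+24] produces a whole resolution level in each step and finishes in $O(\log N)$ steps.

Efficiency was one of the arguments for the second design. Tian et al. [TJY+24] count $O(N^2)$ operations for next-scale prediction and $O(N^3)$ for next-token prediction. The cubic count, however, recomputes attention on the whole prefix at every step. With a key-value cache, both designs take quadratic time.

The standard fast algorithms do not separate the designs either. Low-rank methods absorb a causal mask through prefix sums [KVPF20]. More generally, a method that handles every sub-instance of $m$ tokens in time $m^eN^{o(1)}$, with $e\ge1$, handles the causal mask with the same exponent by recursive halving, as in [HJK+24]. This leaves a basic question:

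> *Can next-token attention cost polynomially more than next-scale attention on the same class of inputs?*

We show that it can, on tokens of low intrinsic dimension. This is a standard modelling assumption in learning theory [NI20], and it has empirical support for images [PZA+21]. Our contributions are the following.

- **Computational Limits:** We prove lower bounds that grow polynomially with the number of rounds. They hold even when all tokens are known in advance.
- **Provably Efficient Criteria:** We give an algorithm whose dependence on the temperature is an additive term, paid at most once per round. It is optimal among subtraction-free circuits for every number of rounds. Under SETH, it is optimal among all algorithms when there are $N^{o(1)}$ rounds.

### 1.1 Our Results

Call a set $D$-dimensional if $a^{-D}$ balls of radius $a$ cover it, for every $a\le1$. Write $H=\beta^D$. Our first result applies to all algorithms.

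**Theorem 1.1** (Informal version of Theorems 4.5 and 4.6). *Under SETH, attention on $D$-dimensional tokens needs time $H/N^{o(1)}$. Under the Max-3SAT hypothesis, attention in $R$ equal rounds needs time $\min\{H\sqrt R,(NH)^{2/3}\}/N^{o(1)}$.*

The second needs no hypothesis.

**Theorem 1.2** (Informal version of Theorem 4.8). *Subtraction-free linear circuits for $R$ equal rounds need size $(N+\min\{HR,N\sqrt H\})/N^{o(1)}$, even if the circuit may depend arbitrarily on the queries and keys.*

The third matches the second.

**Theorem 1.3** (Informal version of Theorem 5.3). *For any schedule of $R$ rounds, attention on $D$-dimensional tokens can be computed online in time $(N+\min\{HR,N\sqrt H\})N^{o(1)}$.*

For $H=N$, the exponents of $N$ are as follows.

| Schedule | Upper bound | Conditional lower bound, all algorithms | Lower bound, subtraction-free |
|---|---|---|---|
| Unmasked or next-scale | $1$ | $1$ | $1$ |
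| $N^r$ equal rounds | $1+\min\{r,\frac12\}$ | $1+\min\{\frac r2,\frac13\}$ | $1+\min\{r,\frac12\}$ |
| Next-token | $3/2$ | $4/3$ | $3/2$ |

The dimension $D$ may be a constant or any function that is $o(\log N/\log\log N)$. The separation therefore already occurs when $\beta$ is barely larger than polylogarithmic.

**Roadmap.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 proves the lower bounds and Section 5 gives the algorithm. Section 6 discusses the scope of the results and Section 7 concludes. Two proofs are deferred to the appendix.

## 2 Related Work

### 2.1 Complexity of Attention

**Algorithms.** Alman and Song [AS23], building on [AA22], compute attention in almost linear time when the head dimension is $O(\log N)$ and the logits are $o(\log N)$. Ke et al. [KLL+25] apply this scale by scale and sum the costs over a next-scale model. We do the corresponding accounting for general schedules. For constant head dimension, subquadratic algorithms at any temperature appear in [GHS+25, HC26], and the first of these also covers constant rank. A set of small covering dimension can have full rank, so these results do not cover our inputs.

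**Lower bounds.** Without structural assumptions, attention needs essentially quadratic time under SETH [AS23, GHS+25], even for weak approximations [HAP+26]. These bounds already hold without a mask. Van den Brand, Song and Zhou [BSZ24] prove hardness for maintaining attention under updates in large head dimension. Max-SAT hypotheses are used for higher-order attention in [CPA26]. We know of no earlier polynomial separation between masked and unmasked softmax attention.

### 2.2 Techniques

**Butterfly algorithms.** Pairing a fine cluster on one side with a coarse cluster on the other is the butterfly scheme for oscillatory kernels [MB96, CDY09]. Ying [Yin09] uses it for Fourier sums on curves and surfaces. We adapt it to the real exponential kernel, with relative error and growing ambient dimension. Multiplying a structured matrix entrywise by a low-rank one also appears in [AS25]. Our rounding uses the shifted grids of [Cha98], and our treatment of rounds is the logarithmic method of [BS80].

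**Reductions and circuits.** We use the split-and-list view of Max-3SAT [Wil05, LVW18] and the insert–query–undo pattern of dynamic lower bounds [AV14]. Our circuit bound adapts Nechiporuk's rectangle argument (see [JS13]) so that it tolerates additive error and adds up across rounds. Related square-root bounds are known for exact dynamic algebraic problems [FHM01].

## 3 Model Formulation

### 3.1 Notations

We write $[N]=\{1,\dots,N\}$. Logarithms are base two. Balls are closed $\ell_\infty$ balls. Inequalities and maxima between vectors are coordinatewise. The tensor square satisfies $\langle a\otimes a,b\otimes b\rangle=\langle a,b\rangle^2$. Time is measured on a word RAM, and $N$ is assumed large enough throughout.

### 3.2 Schedules and Masked Attention

**Definition 3.1** (Schedule). A schedule partitions $[N]$ into $R$ consecutive blocks, called rounds. The set $S_i$ visible to token $i$ is the union of its own round and all earlier rounds.

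Unmasked attention has $R=1$ and next-token prediction has $R=N$. Next-scale prediction has geometrically growing rounds, so $R=O(\log N)$.

**Definition 3.2** (Masked attention). Token $i$ is a triple $(q_i,k_i,v_i)$ with $q_i,k_i\in[-1,1]^d$ and $v_i\in[-1,1]$. For $\beta\ge1$, set
$$A_{ij}=\frac{\exp(\beta\langle q_i,k_j\rangle)}{\sum_{j'\in S_i}\exp(\beta\langle q_i,k_{j'}\rangle)}\quad\text{for }j\in S_i,$$
and $A_{ij}=0$ otherwise. The output is $Av$.

Vector values can be treated one coordinate at a time. An algorithm is *online* if it returns the outputs of each round before it reads the next round.

### 3.3 Tokens of Low Intrinsic Dimension

**Definition 3.3.** A set in $[-1,1]^d$ is *$D$-dimensional* if, for every $a\in(0,1]$, at most $a^{-D}$ balls of radius $a$ cover it.

A set that needs $\kappa a^{-D}$ balls satisfies the definition after scaling by $\kappa^{-1/D}$. Doing this on both sides multiplies $\beta^D$ by $\kappa^2$. The definition therefore covers compact manifolds, bounded doubling sets and Lipschitz images of $[0,1]^D$, provided $\kappa=N^{o(1)}$.

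Throughout, $D=D(N)$ is an efficiently computable positive integer, and
$$D\log(d\log N)=o(\log N).\tag{1}$$

**Definition 3.4** (The attention problem). Fix a constant $c\ge10$. The input consists of a schedule, $N$ tokens and $\beta$, where all numbers are dyadic with $O(\log N)$ bits. The sets $\{q_i\}$ and $\{k_i\}$ are promised to be $D$-dimensional, and $H:=\beta^D\le N^2$. The task is to approximate every entry of $Av$ within $N^{-c}$.

For constants $h\in(0,2]$ and $r\in[0,1]$, let $\mathsf{Att}(h,r)$ be the following special case:

- $N=2^\nu$, $d=O(\log^2N)$ and $H\le N^h$;
- every round has length $B=2^{\lfloor(1-r)\nu\rfloor}$.

Then $N^r\le R\le 2N^r$, and $r=1$ is next-token prediction. Define
$$e_-=\min\{h+r/2,\ 2(1+h)/3\},\qquad e_+=\max\{1,\min\{h+r,\ 1+h/2\}\}.$$

### 3.4 Subtraction-Free Circuits

**Definition 3.5.** A *subtraction-free circuit* is a directed acyclic graph with positive edge weights. It has $N$ input nodes without incoming edges and $N$ further output nodes without outgoing edges. Each non-input node computes the weighted sum of its predecessors. The size is the number of edges.

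For fixed queries, keys, temperature and schedule, the circuit is *correct* if it maps every $v\in[-1,1]^N$ to within $N^{-c}$ of $Av$ in each entry.

This model gives all computation on queries and keys for free. It contains exact attention, sparse attention, pooling, and linear attention with nonnegative features.

## 4 Computational Limits

Section 4.1 states the hypotheses. Section 4.2 proves a bound that holds for every schedule, and Section 4.3 shows how the cost grows with the number of rounds. Section 4.4 proves the unconditional bound. All results hold for every $D=o(\log N/\log\log N)$.

### 4.1 Hypotheses

**Hypothesis 4.1** (SETH [IP01]). For every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables has no randomized $O(2^{(1-\delta)n})$-time algorithm.

We use the following consequence [Wil05, IPZ01]. For no $\delta>0$ can one decide in time $O(m^{2-\delta})$ whether two lists of $m$ vectors in $\{0,1\}^{\lceil\log^2m\rceil}$ contain an orthogonal pair, with one vector from each list.

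**Hypothesis 4.2** (Max-3SAT; see [Wil05, LVW18]). For no $\delta>0$ can a randomized $O(2^{(1-\delta)n})$-time algorithm find the largest number of simultaneously satisfiable clauses in a 3-CNF with $n$ variables and $\mathrm{poly}(n)$ clauses.

### 4.2 Hardness of One Round

Our instances consist of *query tokens* $(q,0,0)$, *key tokens* $(0,k,v)$ and *blanks* $(0,0,0)$.

**Lemma 4.3.** *Suppose that every logit $\beta\langle q_i,k_j\rangle$ is either $0$ or at most $-10\nu$, and let $i$ be a query token. Then $A_{ij}\ge1/N$ for every visible $j$ with logit $0$, and $A_{ij}\le N^{-10}$ for every other $j$.*

*Proof.* Token $i$ sees its own zero key, and no logit is positive. So the denominator of row $i$ lies in $[1,N]$. Finally, $e^{-10\nu}\le N^{-10}$. ∎

**Lemma 4.4.** *Let $m=2^u$ and $a_1,\dots,a_m,b_1,\dots,b_m\in\{0,1\}^d$. Put $\lambda=2^{-\lceil(u+1)/D\rceil}$ and $\beta=10\nu/\lambda^2$. Any sequence with queries in $\{0\}\cup\{\lambda a_i\}$ and keys in $\{0\}\cup\{-\lambda b_j\}$ has $D$-dimensional query and key sets. It satisfies the assumption of Lemma 4.3, and $H\le4m^2(40\nu)^D=m^2N^{o(1)}$.*

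*Proof.* Each set lies in one ball of radius $\lambda$ and has at most $m+1\le\lambda^{-D}$ points. The logits are $0$ or $-10\nu\langle a_i,b_j\rangle$. The bound on $H$ follows from $1/\lambda\le2(2m)^{1/D}$ and $D\log\nu=o(\nu)$. ∎

**Theorem 4.5.** *Assume SETH and let $1\le e<h$. For no $r$ does $\mathsf{Att}(h,r)$ have an $O(N^e)$-time algorithm. The same holds for any other efficiently computable schedule.*

*Proof.* Take two lists of $m$ vectors, with $m$ a power of two after duplicating vectors. Fix $\eta>0$ with $(2+\eta)e/h<2$. Let $N$ be the least power of two that is at least $m^{(2+\eta)/h}$. Then $2m\le N$, and Lemma 4.4 gives $H\le N^h$.

List the $m$ key tokens with value $1$, then the $m$ query tokens, then blanks. By Lemma 4.3, the output for $a_i$ is at least $1/N$ if some $b_j$ is orthogonal to it, and at most $N^{-9}$ otherwise. The algorithm would therefore detect an orthogonal pair in truly subquadratic time. ∎

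### 4.3 Hardness of Many Rounds

We split the variables of a formula into four groups $x,y,z',z''$. A query encodes $x$ at a coarse scale and $z'$ at a fine scale. A key does the same with $y$ and $z''$. The two fine parts are never multiplied together, which keeps $\beta$ small. The mask supplies the missing interaction between $z'$ and $z''$.

**Theorem 4.6.** *Let $r>0$ and $e_->1$. Suppose that $\mathsf{Att}(h,r)$ has a bounded-error $O(N^e)$-time algorithm, where $e\ge1$. Then, for every $\eta>0$, Max-3SAT can be solved in time $2^{(1+\eta)en/e_-}\mathrm{poly}(n)$. In particular, Hypothesis 4.2 implies $e\ge e_-$.*

*Proof.* **Part 1. Parameters.** Put $\xi=\min\{r/2,(2-h)/3\}$, so that $e_-=h+\xi$. The condition $e_->1$ gives $h>1/2>\xi$. Set
$$u=\Big\lceil\frac{(h-\xi)n}{2e_-}\Big\rceil,\qquad w=\Big\lceil\frac{\xi n}{e_-}\Big\rceil,\qquad \nu=\Big\lceil\frac{(1+\eta)n}{e_-}\Big\rceil.$$
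Then $2u+2w\ge n$. Since $(h+3\xi)/2\le1$ and $2\xi\le r$, we have
$$2u+w\le h\nu-\Omega(\nu),\qquad u+2w\le\nu-\Omega(\nu),\qquad 2w\le r\nu-\Omega(\nu).\tag{2}$$
After adding unused variables, write an assignment as $x,y\in\{0,1\}^u$ and $z',z''\in\{0,1\}^w$. Let $z=(z',z'')$.

**Part 2. Splitting the objective.** The number of satisfied clauses is a multilinear integer polynomial $p$ of degree at most three. Let $W=\mathrm{poly}(n)$ be a power of two that bounds the sum of the absolute values of its coefficients.

A monomial that meets both $x$ and $y$ has one of the types $xy$, $xxy$, $xyz'$, $xyy$, $xyz''$. The first three are linear in $y$ and avoid $z''$. The last two are linear in $x$ and avoid $z'$. Hence
$$p=\underbrace{\langle y,f(x,z')\rangle}_{p_1}+\underbrace{\langle x,f'(y,z'')\rangle}_{p_2}+p_3(x,z)+p_4(y,z).$$
All four summands, and all entries of $f$ and $f'$, take integer values in $[-W,W]$.

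For each integer vector $\theta\in[-W,W]^4$, we will decide whether some assignment has $p_l=\theta_l$ for all $l$. The optimum is the largest $\sum_l\theta_l$ for which the answer is yes. Fix $\theta$ from now on.

**Part 3. Queries and keys.** Write
$$\hat x=(x,1),\quad\hat y=(y,1),\quad F=(f(x,z'),-\theta_1)/W,\quad F'=(f'(y,z''),-\theta_2)/W.$$
Put $\lambda=2^{-\lceil(u+1)/D\rceil}$, $\mu=2^{-\lceil(u+w+1)/D\rceil}$ and $\beta=10\nu W^2/(\lambda\mu)$. In dimension $d=2(u+1)^2$, define
$$q(x,z')=(\lambda\,\hat x\otimes\hat x,\ \mu\,F\otimes F),\qquad k(y,z'')=-(\mu\,F'\otimes F',\ \lambda\,\hat y\otimes\hat y).$$
For all $x,y,z',z''$,
$$\beta\langle q(x,z'),k(y,z'')\rangle=-10\nu\big[(p_1-\theta_1)^2+(p_2-\theta_2)^2\big].\tag{3}$$
So Lemma 4.3 applies.

We check that the queries, together with $0$, are $D$-dimensional. Consider a radius $a\le1$.

- If $a\ge\lambda$, the ball around $0$ covers them all.
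- If $\mu\le a<\lambda$, use the centres $0$ and $(\lambda\,\hat x\otimes\hat x,0)$. There are $2^u+1\le\lambda^{-D}\le a^{-D}$ of these.
- If $a<\mu$, use the points themselves. There are at most $2^{u+w}+1\le\mu^{-D}\le a^{-D}$ of these.

The same argument applies to the keys. By (2),
$$H\le(40\nu W^2)^D\,2^{2u+w+2}=2^{2u+w+o(\nu)}\le N^h.$$

**Part 4. The sequence.** Let $\chi(y,z)$ be $1$ if $p_4(y,z)=\theta_4$, and $0$ otherwise. For each $z$, create a stage with three consecutive segments:

1. for every $y$, a key token with key $k(y,z'')$ and value $\chi(y,z)$;
2. for every $x$, a query token with query $q(x,z')$;
3. for every $y$, a key token with key $k(y,z'')$ and value $-\chi(y,z)$.

Pad each segment with blanks to length $\max\{2^u,B\}$. This is a multiple of $B$, so every segment is a union of rounds. By (2), the $2^{2w}$ stages use at most $N$ tokens. Fill the remaining positions with blanks.

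**Part 5. Reading the answer.** Let $i$ be the query token for $x$ in stage $z$. It sees all earlier stages, the first segment of its own stage, and some tokens of value zero.

Each earlier stage contributes exactly zero, because its equal keys carry opposite values. Thus
$$(Av)_i=\sum_y\chi(y,z)A_{i,j(y)},$$
where $j(y)$ is the token for $y$ in the first segment of stage $z$.

By (3) and Lemma 4.3, this sum is at least $1/N$ if some $y$ satisfies $p_1=\theta_1$, $p_2=\theta_2$ and $p_4=\theta_4$. Otherwise it is at most $N^{-9}$. Error $N^{-c}$ distinguishes the two cases. Inspecting the tokens with $p_3(x,z)=\theta_3$ therefore decides $\theta$.

There are $\mathrm{poly}(n)$ choices of $\theta$. Repeating each decision $O(\log n)$ times and taking the majority controls the failure probability. The total time is $N^e\,\mathrm{poly}(n)$. ∎

For $h=r=1$, an almost linear algorithm would solve Max-3SAT in time $O(2^{(3/4+\delta)n})$ for every $\delta>0$. So the separation itself needs much less than Hypothesis 4.2.

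### 4.4 An Unconditional Lower Bound

We first need a dense orthogonality graph without large complete bipartite subgraphs.

**Lemma 4.7.** *For large $m=2^u$ and $d=4u^2$, there are $a_1,\dots,a_m,b_1,\dots,b_m\in\{0,1\}^d$ with two properties. At least $m^2/512$ pairs $(a_i,b_j)$ are orthogonal. No $d$ of the $a_i$ are all orthogonal to the same $d$ of the $b_j$.*

*Proof.* Set each entry to $1$ independently with probability $1/u$. A pair is orthogonal with probability $(1-u^{-2})^{4u^2}\ge1/256$. The fraction of orthogonal pairs is at most $1$, so the first property holds with probability at least $1/512$.

If the second property fails, the two unions of supports are disjoint. Then some $d$ of the $2m$ vectors are supported in a common set of size at most $d/2$. One vector is supported in a given such set with probability at most $(1-1/u)^{2u^2}\le m^{-2}$. A union bound gives failure probability at most $2^d(2m)^dm^{-2d}=(4/m)^d<1/512$. ∎

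**Theorem 4.8.** *Some instances of $\mathsf{Att}(h,r)$ require subtraction-free circuits of size $N^{e_+-o(1)}$.*

*Proof.* Every output needs an incoming edge, so the size is at least $N$. We may assume that it is at most $N^2$.

**Part 1. The instance.** Let $m$ be the largest power of two with $4m^2(40\nu)^D\le N^h$. Then $m=N^{h/2-o(1)}$ and $2m\le N$. Embed the vectors of Lemma 4.7 using Lemma 4.4.

A stage is a segment containing the $m$ key tokens, followed by a segment containing the $m$ query tokens. If $r>0$, pad both segments to length $\max\{m,B\}$ and use $s=N/(2\max\{m,B\})$ stages. If $r=0$, use $s=1$ stage followed by blanks. In both cases,
$$sm^2=N^{\min\{h+r,\,1+h/2\}-o(1)}.$$

**Part 2. Nodes serve few pairs.** Let $\widetilde A$ be the matrix of a correct circuit. Applying the circuit to unit vectors gives $|\widetilde A_{ij}-A_{ij}|\le N^{-10}$.

The weight of a path is the product of its edge weights. For a node $g$, let $\mathrm{in}(g,j)$ be the total weight of the paths from input $j$ to $g$. Let $\mathrm{out}(g,i)$ be the total weight of the paths from $g$ to output $i$. Their product is the weight of the paths from $j$ to $i$ through $g$. By positivity,
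$$\mathrm{in}(g,j)\,\mathrm{out}(g,i)\le\widetilde A_{ij}\quad\text{for all }i,j.\tag{4}$$

Say that $g$ *serves* $(i,j)$ if $i$ and $j$ are a query token and a key token of the same stage, and the left side of (4) is at least $N^{-4}$. By Lemma 4.3, every served pair is orthogonal.

*A node serves at most one stage.* Suppose that $g$ serves $(i,j)$ and also a pair $(i',j')$ of a later stage. Regrouping the four factors and applying (4) gives $N^{-8}\le\widetilde A_{ij'}\widetilde A_{i'j}$. The mask hides $j'$ from $i$, so the right side is at most $2N^{-10}$. This is a contradiction.

For a node $g$ that serves some stage, let $I_g$ be the $d$ query tokens of that stage with the largest $\mathrm{out}(g,\cdot)$. Let $J_g$ be its $d$ key tokens with the largest $\mathrm{in}(g,\cdot)$.

*If $g$ serves $(i,j)$, then $i\in I_g$ or $j\in J_g$.* Otherwise $g$ would serve all of $I_g\times J_g$, contrary to Lemma 4.7.

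**Part 3. Charging pairs to edges.** Fix an orthogonal pair $(i,j)$ within one stage. Then $\widetilde A_{ij}\ge1/(2N)$. At most $2N^2$ nodes meet an edge. So the paths from $j$ to $i$ that contain a node not serving $(i,j)$ have total weight at most $2N^{-2}$. Hence there is a path from $j$ to $i$ all of whose nodes serve $(i,j)$.

The first node $g$ of this path has $j\in J_g$, because no other input reaches it. Likewise, the last node $g$ has $i\in I_g$. Let $g$ be the last node before the output with $j\in J_g$, and let $g'$ be its successor. Then $i\in I_{g'}$. Charge $(i,j)$ to the edge $(g,g')$.

That edge is charged only by pairs in $I_{g'}\times J_g$, and so at most $d^2$ times. The circuit therefore has at least $sm^2/(512d^2)$ edges. ∎

## 5 Provably Efficient Criteria

Section 5.1 splits each logit into a part determined by cluster labels and a small remainder. Sections 5.2 and 5.3 bound the running time and the error. Section 5.4 assembles the algorithm.

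### 5.1 A Multi-Scale Decomposition

Put $L=\log(d\log N)$ and
$$M=2^{\lceil\sqrt{L\log N/D}\rceil},\qquad t=\lceil\log_M(4\beta)\rceil+2,\qquad g=\lceil(c+1)\log_MN\rceil.$$
For $x\in[-1,1]^d$, write $\bar x=(x+\mathbf 1)/2\in[0,1]^d$. Then
$$\langle q,k\rangle=4\langle\bar q,\bar k\rangle-2\|\bar q\|_1-2\|\bar k\|_1+d.$$
Terms that do not depend on the key cancel in the softmax. So $A$ is obtained by masking and row-normalizing the matrix
$$E_{ij}=\exp\big(4\beta\langle\bar q_i,\bar k_j\rangle-2\beta\|\bar k_j\|_1\big).$$

**Labels.** For $\ell\in[t]$, consider the $d+1$ grids $M^{-\ell}(\mathbb Z+\frac{\sigma}{d+1})$, where $\sigma=0,\dots,d$. A real number is at distance less than $M^{-\ell}/(2d+2)$ from at most one of them. So some grid is at least that far from all $d$ coordinates of $\bar x$.

Take the first such grid, round every coordinate of $\bar x$ down to it, and call the result $\rho_\ell(x)$. The *level-$\ell$ label* of $x$ is $(\rho_1(x),\dots,\rho_\ell(x))$. The level-$0$ label is empty.

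**Anchors.** Set $x^{(\ell)}=\max\{0,\rho_1(x),\dots,\rho_\ell(x)\}$ for $0\le\ell\le t$, and $x^{(t+1)}=\bar x$. Then
$$0=x^{(0)}\le x^{(1)}\le\dots\le x^{(t+1)}=\bar x,\qquad\|\bar x-x^{(\ell)}\|_\infty\le M^{-\ell}.\tag{5}$$

**Decomposition.** Define
$$P_\ell(q,k)=4\beta\langle q^{(\ell)}-q^{(\ell-1)},\,k^{(t+1-\ell)}\rangle,$$
$$Z(q,k)=4\beta\sum_{\ell=1}^{t+1}\langle q^{(\ell)}-q^{(\ell-1)},\,\bar k-k^{(t+1-\ell)}\rangle.$$
Telescoping, together with $k^{(0)}=0$, gives
$$4\beta\langle\bar q,\bar k\rangle=\sum_{\ell=1}^tP_\ell(q,k)+Z(q,k).\tag{6}$$
The term $P_\ell$ depends only on the level-$\ell$ label of $q$ and the level-$(t+1-\ell)$ label of $k$. A fine label on one side thus always meets a coarse label on the other.

Let $T_g$ be the degree-$g$ Taylor polynomial of the exponential. We replace $E$ by
$$\widetilde E_{ij}=\exp\Big(\sum_{\ell=1}^tP_\ell(q_i,k_j)-2\beta\|\bar k_j\|_1\Big)\,T_g(Z(q_i,k_j)).$$

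### 5.2 Running Time

**Lemma 5.1.** *Let $I,J\subseteq[N]$. Suppose that the keys $k_j$ and weights $w_j$ for $j\in J$ are given, and that the queries $q_i$ for $i\in I$ arrive one at a time. Each sum $\sum_{j\in J}\widetilde E_{ij}w_j$ can be returned on arrival, using*
$$N^{o(1)}\big(|I|+|J|+\min\{H,|I||J|\}\big)$$
*operations in total. The weights are only added and multiplied by nonnegative numbers that do not depend on them.*

The proof is in Appendix B.

### 5.3 Error Analysis

**Lemma 5.2.** *For all $i,j$, we have $(1-N^{-c-1})E_{ij}\le\widetilde E_{ij}\le E_{ij}$. Moreover,*
$$T_g(Z(q,k))=\sum_\alpha\phi_\alpha(q)\psi_\alpha(k),$$
*where the sum has $N^{o(1)}$ terms and the features are nonnegative and computable in time $N^{o(1)}$.*

The proof is in Appendix A.

### 5.4 Existence of a Fast Algorithm for Every Schedule

**Theorem 5.3.** *Under (1), a deterministic online algorithm solves the problem of Definition 3.4 in time*
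$$N^{o(1)}\big(N+\min\{HR,N\sqrt H\}\big).$$
*Every instance also has a correct subtraction-free circuit of this size.*

*Proof.* **Part 1. Decomposing the mask.** Place the rounds, in order, at the leaves of a balanced binary tree. Each leaf gives a rectangle $I\times J$ in which $I$ and $J$ both equal that round. Each internal node gives a rectangle in which $J$ contains the tokens of the left subtree and $I$ those of the right subtree.

These fewer than $2R$ rectangles partition the visible pairs, and $\sum(|I|+|J|)=O(N\log N)$. All keys of a rectangle are known by the time its first query must be answered.

Write $v=v^+-v^-$ for the positive and negative parts. Apply Lemma 5.1 to every rectangle with each of the weight vectors $v^+$, $v^-$ and $\mathbf 1$. For each query, add the results over its rectangles. Return the difference of the first two totals divided by the third.

**Part 2. Time.** The quantity $\min\{H,|I||J|\}$ is at most $H$. It is also at most $\sqrt{H|I||J|}\le\sqrt H(|I|+|J|)$. Summing the first bound over the rectangles gives $2HR$, and summing the second gives $O(N\sqrt H\log N)$.

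**Part 3. Error.** Put $\delta=N^{-c-1}$. By Lemma 5.2, each normalized weight differs from $A_{ij}$ by a factor in $[1-\delta,(1-\delta)^{-1}]$. The rows of $A$ sum to one and $|v_j|\le1$, so the output error is at most $2\delta$.

**Part 4. Precision.** Anchors and arguments of exponentials are rationals with $O(\log N)$ bits and are computed exactly. For everything else, use floating point with $O(\log N)$ bits in both the mantissa and the exponent.

The three totals are formed from nonnegative numbers, and each term in them is affected by at most $\mathrm{poly}(N)$ roundings. A long enough mantissa therefore gives each total relative error at most $\delta$. The final error is $O(\delta)\le N^{-c}$.

**Part 5. The circuit.** For fixed queries and keys, the normalizers are positive constants. Running the exact computation on $v$ itself gives a subtraction-free circuit. ∎

**Corollary 5.4.** *Let $d=O(\log^2N)$ and $H\le N^h$.*

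1. *Next-scale attention takes time $N^{\max\{1,h\}+o(1)}$, and this is optimal under SETH.*
2. *Under Hypothesis 4.2, next-token attention has a strictly larger exponent for every $h\in(1/2,2)$.*
3. *The subtraction-free exponent of $\mathsf{Att}(h,r)$ is exactly $e_+$. In this model, the two schedules are separated for every $h\in(0,2)$.*

*Proof.* The first item follows from Theorem 5.3 with $R=O(\log N)$, from Theorem 4.5, and from the size of the output. The second follows from Theorem 4.6, since $2(1+h)/3>\max\{1,h\}$ on the stated range. The third follows from Theorems 4.8 and 5.3, since $1+h/2>\max\{1,h\}$ for $0<h<2$. ∎

## 6 Discussion

**The circuit separation is as large as possible.** Suppose that a subtraction-free circuit of size $T\in[N,N^2]$ approximates the unmasked kernel entrywise with small relative error. Cut the sequence into chunks of length about $\sqrt T$. For each chunk, use one copy of the circuit for all earlier chunks, and handle the pairs inside the chunk directly. This computes next-token attention in size $O(N\sqrt T)$. So a causal mask can raise almost linear size to at most $N^{3/2+o(1)}$, and Theorem 4.8 attains this exponent.

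**What remains open.** For unrestricted algorithms, we determine the exponent for $N^{o(1)}$ rounds but not for polynomially many. At $H=N$, the next-token exponent lies between $4/3$ and $3/2$ under Hypothesis 4.2. Our lower bounds also use inverse-polynomial accuracy, and we do not know whether they hold for constant error.

**Scope.** The theorems compare one attention head under different masks, in the worst case over a fixed class of inputs. They make no claim about sample quality or about the tokens of a particular trained model. The $N^{o(1)}$ factors may be large in practice.

## 7 Conclusion

The number of autoregressive rounds affects the total work of attention as well as its latency. On tokens of low intrinsic dimension, next-scale attention can take almost linear time while next-token attention needs polynomially more. This holds for all algorithms under the Max-3SAT hypothesis. For subtraction-free circuits it holds unconditionally, and we determine the full trade-off between rounds, temperature and work.

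## References

- [AA22] A. Aggarwal, J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. CCC 2022.
- [AS23] J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS 2023.
- [AS25] J. Alman, Z. Song. Fast RoPE attention: combining the polynomial method and fast Fourier transform. Preprint, 2025.
- [AV14] A. Abboud, V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. FOCS 2014.
- [BS80] J. Bentley, J. Saxe. Decomposable searching problems I. J. Algorithms, 1980.
- [BSZ24] J. van den Brand, Z. Song, T. Zhou. Algorithm and hardness for dynamic attention maintenance in large language models. ICML 2024.
- [CDY09] E. Candès, L. Demanet, L. Ying. A fast butterfly algorithm for the computation of Fourier integral operators. Multiscale Model. Simul., 2009.
- [Cha98] T. Chan. Approximate nearest neighbor queries revisited. Discrete Comput. Geom., 1998.
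- [CPA26] S. Chakrabarti, T. Pitassi, J. Alman. Poly-attention: a general scheme for higher-order self-attention. arXiv:2602.02422.
- [FHM01] G. Frandsen, J. Hansen, P. Miltersen. Lower bounds for dynamic algebraic problems. Inf. Comput., 2001.
- [GHS+25] S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.
- [HAP+26] L. Haverbeck, C. Amo Alonso, A. Posada-Moreno, S. Trimpe, M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.
- [HC26] Z. Huang, G. Chen. Softmax attention with any temperature in fixed dimension: matching the best known maximum-inner-product bounds. arXiv:2611.06055.
- [HJK+24] I. Han, R. Jayaram, A. Karbasi, V. Mirrokni, D. Woodruff, A. Zandieh. HyperAttention: long-context attention in near-linear time. ICLR 2024.
- [IP01] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. JCSS, 2001.
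- [IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.
- [JS13] S. Jukna, I. Sergeev. Complexity of linear Boolean operators. Found. Trends Theor. Comput. Sci., 2013.
- [KLL+25] Y. Ke, X. Li, Y. Liang, Z. Sha, Z. Shi, Z. Song. On computational limits and provably efficient criteria of visual autoregressive models. arXiv:2501.04377.
- [KVPF20] A. Katharopoulos, A. Vyas, N. Pappas, F. Fleuret. Transformers are RNNs. ICML 2020.
- [LVW18] A. Lincoln, V. Vassilevska Williams, R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. SODA 2018.
- [MB96] E. Michielssen, A. Boag. A multilevel matrix decomposition algorithm for analyzing scattering from large structures. IEEE Trans. Antennas Propag., 1996.
- [NI20] R. Nakada, M. Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. JMLR, 2020.
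- [PZA+21] P. Pope, C. Zhu, A. Abdelkader, M. Goldblum, T. Goldstein. The intrinsic dimension of images and its impact on learning. ICLR 2021.
- [TJY+24] K. Tian, Y. Jiang, Z. Yuan, B. Peng, L. Wang. Visual autoregressive modeling: scalable image generation via next-scale prediction. NeurIPS 2024.
- [Wil05] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci., 2005.
- [Yin09] L. Ying. Sparse Fourier transform via butterfly algorithm. SIAM J. Sci. Comput., 2009.

# Appendix

**Roadmap.** Appendix A bounds the parameters and proves Lemma 5.2. Appendix B counts labels and proves Lemma 5.1.

## A Error Analysis

Write $\Gamma=M^D$. Condition (1) says that $DL=o(\log N)$, so
$$\log\Gamma=O(\sqrt{DL\log N})=o(\log N),\qquad \frac{\log M}{L}\ge\sqrt{\frac{\log N}{DL}}\to\infty.$$
Since $\beta\le N^2$, both $t$ and $g$ are $O(\log N/\log M)$. Also, $L\log N/\log M\le D\log M$ by the choice of $M$. Therefore
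$$\Gamma=N^{o(1)},\qquad(t+1)d+2\le M,\qquad(d\log N)^{O(t+g)}=\Gamma^{O(1)}.\tag{7}$$

*Proof of Lemma 5.2.* By (5), the $\ell$-th inner product in $Z$ is nonnegative and at most $dM^{-(\ell-1)}M^{-(t+1-\ell)}=dM^{-t}$. Using $M^t\ge4\beta M^2$ and then (7),
$$0\le Z\le(t+1)d/M^2\le1/M.$$
Taylor's theorem now gives
$$0\le e^Z-T_g(Z)\le e^ZM^{-g-1}\le e^ZN^{-c-1}.$$
Together with (6), this proves the first claim.

For the second claim, concatenate the $t+1$ terms of $Z$. This writes $Z=\langle a(q),b(k)\rangle$ for nonnegative vectors of length $(t+1)d$. By the multinomial theorem,
$$T_g(Z)=\sum_{|\alpha|\le g}\frac{a(q)^\alpha}{\alpha!}\,b(k)^\alpha.$$
There are at most $(1+(t+1)d)^g$ terms, which is $\Gamma^{O(1)}$ by (7). Each feature is a nonnegative multiple of a monomial of degree at most $g$. ∎

## B Running Time

**Lemma B.1.** *A $D$-dimensional set has at most $(d+1)^\ell\big((d+2)M^\ell\big)^D$ distinct level-$\ell$ labels.*

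*Proof.* Cover the set by at most $((d+2)M^\ell)^D$ balls of radius $M^{-\ell}/(d+2)$. Two points $x,x'$ of one ball satisfy $\|\bar x-\bar x'\|_\infty\le M^{-\ell}/(d+2)$.

Suppose that they select the same grid at a level $l\le\ell$. A grid point between two corresponding coordinates would force those coordinates to differ by at least $M^{-l}/(d+1)$, which is impossible. Hence $\rho_l(x)=\rho_l(x')$.

Within one ball, the label is therefore determined by the $\ell$ choices of grid. ∎

*Proof of Lemma 5.1.* Use the features of Lemma 5.2. For each $\alpha$, put $w'_j=w_j\psi_\alpha(k_j)e^{-2\beta\|\bar k_j\|_1}$. It suffices to compute
$$\sum_{j\in J}w'_j\exp\Big(\sum_{\ell=1}^tP_\ell(q_i,k_j)\Big),\tag{8}$$
multiply by $\phi_\alpha(q_i)$, and add over the $N^{o(1)}$ values of $\alpha$.

**Part 1. The recurrence.** For a level-$\ell$ query label $U$ and a level-$(t-\ell)$ key label $V$, define
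$$G_\ell(U,V)=\sum_{j\in J:\ k_j\text{ has label }V}w'_j\exp\Big(\sum_{l=1}^{\ell}P_l(q,k_j)\Big),$$
where $q$ is any query with label $U$. The choice of $q$ does not matter, because $U$ determines $q^{(0)},\dots,q^{(\ell)}$.

The array $G_0$ is obtained by adding the weights within each level-$t$ key label. The sum (8) equals $G_t(U,\varnothing)$, where $U$ is the level-$t$ label of $q_i$.

Let $U^-$ be $U$ without its last entry. Grouping the keys by their level-$(t+1-\ell)$ label $V'$ gives
$$G_\ell(U,V)=\sum_{V'\text{ extending }V}e^{P_\ell(U,V')}\,G_{\ell-1}(U^-,V').\tag{9}$$
Here $V'$ ranges over the labels that occur in $J$. The notation $P_\ell(U,V')$ is justified because $P_\ell$ depends only on these two labels.

**Part 2. Online evaluation.** Store the key labels in a trie and compute $G_0$. When a query arrives, go through its labels at levels $\ell=1,\dots,t$. If a label $U$ is new, compute the whole array $G_\ell(U,\cdot)$ from (9) and store it in a balanced search tree. Then return $G_t(U,\varnothing)$ for the last label.

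**Part 3. Counting operations.** Let $n_I(\ell)$ and $n_J(\ell)$ be the numbers of level-$\ell$ labels among the queries and the keys. One array at level $\ell$ uses $n_J(t+1-\ell)$ terms. The total number of operations is therefore
$$N^{o(1)}\Big(|I|+|J|+\sum_{\ell=1}^tn_I(\ell)\,n_J(t+1-\ell)\Big).$$
Each product is at most $|I||J|$. By Lemma B.1, it is also at most
$$(d+1)^{t+1}(d+2)^{2D}M^{D(t+1)}\le\Gamma^{O(1)}(4\beta M^4)^D=\Gamma^{O(1)}H.$$
The first step uses (7) and $M^{t+1}\le4\beta M^4$, and the second uses $H=\beta^D$ and $\Gamma=M^D$. Since $t=O(\log N)$, the stated bound follows.

All multipliers in (9) and all features are nonnegative and independent of the weights. ∎
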